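\documentclass[11pt,letterpaper]{article}
\usepackage[margin=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\newcommand{\real}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\T}{\top}
\newcommand{\ve}{\varepsilon}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\RSS}{\mathrm{RSS}}
\newcommand{\hb}{\hat\beta}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\Var}{Var}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\title{Sparse Mixed Linear Regression at the Threshold:\\ The Exact Price of Missing Labels for the Invex Relaxation}
\author{Claude}
\date{Autonomous unpublished manuscript}

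\begin{document}
\maketitle

\begin{abstract}
In this paper, we ask how many extra samples the invex relaxation of Barik and Honorio for sparse mixed linear regression needs because the labels are missing. We answer exactly for Gaussian designs with vanishing noise. With known labels, $\ell_1$ methods recover an $s$-sparse vector in $\real^d$ from $2s\log(d/s)$ samples. For two vectors that share no signed coordinate, missing labels multiply this number by $\pi^2/(\pi^2-4)\approx1.68$. Above this threshold, every global minimizer recovers both vectors. Below it, if the nonzero entries have equal magnitude, every global minimizer is asymptotically orthogonal to both. For signed support recovery of such vectors, the labels are free exactly when $s\ge d^{4/\pi^2-o(1)}$. We also find the sharp factor for every fixed number $k$ of components, which is of order $k^2$, and the sharp threshold of $\ell_1$ minimization in real sparse phase retrieval. The main tool is a transport inequality with sharp constant that holds simultaneously for several linear predictors.
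\end{abstract}

\section{Introduction}

This paper concerns sparse mixed linear regression, where a hidden label $z_i^*\in\{1,\dots,k\}$ selects which of $k$ unknown $s$-sparse vectors in $\real^d$ produces each response:
\begin{equation}\label{eq:model}
y_i=x_i^\T\beta^*_{z_i^*}+e_i,\qquad i=1,\dots,n.
\end{equation}
For $k=2$, Barik and Honorio~\cite{BH} proposed a lifted, $\ell_1$-penalized program over labels and parameters, which they call an invex relaxation. Their main theorem asserts recovery of all labels and both signed supports from order $s^3\log^2d$ samples per component. They remark that label recovery entails no loss in performance.

This remark suggests a precise question. If the labels were known, the program would split into Lasso problems, whose thresholds are $2s\log(d/s)$ for recovering the vector~\cite{DT} and $2s\log d$ for its signed support~\cite{Wai}. \emph{Does the global minimizer attain these thresholds without the labels? If not, what is the price?}

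There is a price, and it comes from irrelevant features. Take $k=2$ and unit vectors $\beta_1^*,\beta_2^*$. Choose a feature $l$ outside both supports, and assign each sample to the closer of the two predictions $\pm\frac2\pi x_{il}$. This has negligible $\ell_1$ cost, yet it removes a fraction $4/\pi^2$ of the response variance. Other irrelevant features can then interpolate the remaining residual $r$ at $\ell_1$ cost about $\|r\|_2/\sqrt{2\log(d/s)}$. Our main work is to show that none of the exponentially many other labelings does better.

\paragraph{Related Work.}
Mixed linear regression is NP-hard in the worst case~\cite{YCS}. In the sparse setting, there are guarantees for penalized likelihood~\cite{SBG}, for regularized EM from a good starting point~\cite{YC}, and for moment-based support recovery~\cite{MP}. Arpino and Venkataramanan~\cite{AV} recover the union of the supports with order $s\log d$ samples when the signals do not cancel. When $\beta_1^*=-\beta_2^*$ and the classes are balanced, they and Fan et al.~\cite{FLWY} give evidence that efficient algorithms need about $s^2$ samples. First-order methods for the program of~\cite{BH} appear in~\cite{BSH}. For sparse phase retrieval, Voroninski and Xu~\cite{VX} proved that $\ell_1$ minimization succeeds with $Cs\log(d/s)$ measurements for a sufficiently large $C$. We know of no earlier sharp threshold for either nonconvex $\ell_1$ program. An information-theoretic all-or-nothing transition for ordinary sparse regression is proved in~\cite{RXZ}.

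The closest technique is that of Zhou, Dai, Koehler and Srebro~\cite{ZDKS}. They use Gordon's comparison theorem to obtain uniform bounds with sharp constants for square-root Lipschitz losses of \emph{one} linear predictor, including the phase retrieval loss. Our loss involves $k$ freely varying predictors, to which that comparison does not directly apply. Related questions about atypical projections of Gaussian data are studied in~\cite{BKN,MZ}. Our proof borrows sequential coupling from Marton~\cite{Mar} and Talagrand~\cite{Tal}, and the union bound over prefixes from the analysis of the generalized random energy model~\cite{Der}.

\paragraph{Contribution.}
\begin{itemize}
\item \textbf{A Sharp Threshold}: We locate an all-or-nothing transition at $2s\log(d/s)/c_k$ samples per component, where $c_2=1-4/\pi^2$ and $c_k\asymp k^{-2}$. The case $k>2$ was left open in~\cite{BH}.
\item \textbf{Linear Sample Complexity}: For any separated signals, order $s\log(d/s)$ samples suffice. This compares with $s^3\log^2d$ in~\cite{BH}, whose statement allows more general designs.
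\item \textbf{A Deterministic Equivalent}: We identify the asymptotic optimal value for arbitrary sparse signals. We do not use invexity. In fact, we exhibit a range of sample sizes in which the true labels give a local minimizer that is not global.
\item \textbf{Phase Retrieval}: The same argument gives the threshold $\frac{2\pi^2}{\pi^2-4}s\log(d/s)$ for $\ell_1$ minimization from magnitudes.
\end{itemize}
These are thresholds for the global minimizers of specific programs. We claim neither information-theoretic lower bounds nor an efficient algorithm.

\section{Problem Setup}

In~\eqref{eq:model}, the $x_i\sim N(0,I_d)$ and $e_i\sim N(0,\sigma^2)$ are independent. The labels are nonrandom, and the class $I_j=\{i:z_i^*=j\}$ has size $n_j$. The support $P_j$ of $\beta_j^*$ has size at most $s$. We write
\[
S=\bigcup_jP_j,\qquad L=\log(d/s),\qquad R=\sqrt{2sL},\qquad b_j=\|\beta_j^*\|_1/\sqrt s .
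\]
The index $j$ runs over true classes, $a$ over fitted components, and $l$ over features. The matrix $X$ has rows $x_i^\T$ and columns $X_l$. Its restrictions to a column set $T$ and to a row set $I$ are $X_T$ and $X^I$. Inside expectations, $x$ is a standard Gaussian vector.

Limits are taken as $d\to\infty$ with $k\ge2$ fixed, and ``whp'' means with probability tending to one. A bound on minimizers that contains $o(1)$ is understood to hold whp for all minimizers at once. Constants $C$ may change from line to line. They do not depend on $d$, or on the accuracy parameter $\ve$ while it is being sent to zero.

\section{The Invex Relaxation and a Gaussian Constant}

Let $S_i=(x_i,-y_i)(x_i,-y_i)^\T$. With equal regularizers, the program of~\cite{BH} is the following.

\begin{definition}[Invex MLR]
Over $t\in[-1,1]^n$ and $W,U\succeq0$ with $W_{d+1,d+1}=U_{d+1,d+1}=1$, minimize
\begin{equation}\label{eq:invex}
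\sum_i\Big(\frac{1+t_i}2\langle S_i,W\rangle+\frac{1-t_i}2\langle S_i,U\rangle\Big)+\lambda\|W(:)\|_1+\lambda\|U(:)\|_1,
\end{equation}
where $\|W(:)\|_1$ is the entrywise $\ell_1$ norm.
\end{definition}

The lift does not change the optimum. If $w=(\beta,1)$ is the last column of $W$, then $W\succeq ww^\T$ by the Schur complement. Hence
\[
\langle S_i,W\rangle\ge(y_i-x_i^\T\beta)^2,\qquad
\|W(:)\|_1\ge\sign(w)^\T W\sign(w)\ge(1+\|\beta\|_1)^2,
\]
with equality for $W=ww^\T$. So the last columns of a solution minimize the following function with $k=2$, and $t_i$ puts weight only on components of smallest absolute residual.

\begin{definition}[Penalized MLR]
For $B=(\beta_1,\dots,\beta_k)$, let
\[
F(B)=\RSS(B)+\lambda\sum_a(1+\|\beta_a\|_1)^2,\qquad \RSS(B)=\sum_i\min_a(y_i-x_i^\T\beta_a)^2 .
\]
A \emph{minimizer} is a global minimizer $\hat B$ of $F$, together with any labels $\hat z_i\in\arg\min_a|y_i-x_i^\T\hb_a|$.
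\end{definition}

The threshold is governed by how well $k$ uninformed Gaussian guesses can approximate a Gaussian response.

\begin{definition}
Let $g\sim N(0,1)$. Define $c_k=\inf\E\min_{a\le k}(g-\xi_a)^2$, where the infimum is over all centered Gaussian vectors $\xi\in\real^k$ independent of $g$.
\end{definition}

\begin{lemma}\label{lem:gauss}
We have $c_2=1-4/\pi^2$ and $\pi/(6k^2)\le c_k\le C/k^2$ for an absolute constant $C$. For all vectors $u,u_1,\dots,u_k$, every unit vector $\nu$, and every measurable $f$ with values in $[0,1]$,
\begin{align}
\E\min_a(x^\T u_a)^2&\ge c_k\min_a(\nu^\T u_a)^2,\label{eq:key}\\
\E[f(x)(x^\T u)^2]&\ge\tfrac\pi6(\E f)^3\|u\|_2^2,\label{eq:mass}\\
\E\min_a(x^\T u_a)^2&\ge\tfrac{\pi}{6k^2}\min_a\|u_a\|_2^2.\label{eq:small}
\end{align}
\end{lemma}

All lemmas and corollaries are proved in the appendix.

\section{Main Results}

\subsection{Assumptions}

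The next two assumptions are in force throughout, except in Corollary~\ref{cor:pr}, which has its own.

\begin{assumption}[Scaling]
We have $s\to\infty$, $L\to\infty$, and $n_j/(2sL)\to\alpha_j\in(0,\infty)$ for every $j$. Moreover, $\sigma\to0$ and $0<\lambda=o(L)$.
\end{assumption}

\begin{assumption}[Separation]
We have $\|\beta_j^*\|_2\le1$, and $\|\beta_j^*-\beta_{j'}^*\|_2\ge\Delta$ for all $j\ne j'$, where $\Delta>0$ is fixed.
\end{assumption}

In this scaling, the threshold with known labels is $\alpha_j=1$. We call the signals \emph{sign-disjoint} if $\beta^*_{jl}\beta^*_{j'l}\le0$ for all $l$ and all $j\ne j'$. This covers disjoint supports and the symmetric model $\beta_1^*=-\beta_2^*$. We call a vector \emph{flat} if it has exactly $s$ nonzero entries, each equal to $\pm1/\sqrt s$.

\subsection{Main Theorem}

\begin{theorem}[All or nothing]\label{thm:main}
The following statements hold whp for every minimizer.
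\begin{enumerate}
\item Suppose the signals are sign-disjoint and $\min_j\alpha_j>1/c_k$. After permuting the components,
\[
\max_j\|\hb_j-\beta_j^*\|_2=o(1).
\]
If also $\sigma+\lambda=o(n^{-2})$, then $\hat z=z^*$. Without sign-disjointness, the same conclusions hold if $\min_j\alpha_j\ge C_k/\Delta^2$, where $C_k$ depends only on $k$.
\item Suppose the signals are sign-disjoint and flat, and $\max_j\alpha_j<1/c_k$. Then
\[
\max_{a,j}|\hb_a^\T\beta_j^*|=o(1).
\]
Under every permutation, at least a fixed positive fraction of the labels is wrong.
\end{enumerate}
\end{theorem}

The next result gives the threshold for the full conclusion sought in~\cite{BH}.

\begin{corollary}[Labels and signed supports]\label{cor:support}
Let the signals be sign-disjoint and flat. Suppose $\log s/\log d\to\theta\in[0,1)$ and $n_j/(2s\log d)\to\gamma\in(0,\infty)$ for every $j$. Suppose also $\lambda=o(n^{-2})$ and $\sigma\log d=o(\lambda)$. Set
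\[
\gamma^*=\max\{1,\ (1-\theta)/c_k\}.
\]
If $\gamma>\gamma^*$, then whp every minimizer has the true labels and the true signed supports, up to permutation. If $\gamma<\gamma^*$, then whp no minimizer has both. If $k=2$ and $1<\gamma<\gamma^*$, then whp \eqref{eq:invex} has a local minimizer with the true labels and signed supports that is not a global minimizer.
\end{corollary}

Thus the Lasso threshold $\gamma=1$ is attained exactly when $\theta\ge1-c_k$. For two components, this reads $\theta\ge4/\pi^2$. The choice $\lambda\asymp\sigma\sqrt{n\log d}$ of~\cite{BH} meets the hypotheses whenever $0<\sigma\le n^{-3}$. Polynomially small noise is unavoidable for exact labels: unless $\sigma=O(1/n)$, even the true parameters mislabel some samples.

The last assertion shows that the KKT conditions of~\eqref{eq:invex} do not imply global optimality. The invexity kernel of~\cite{BH}, whose $W$-component at $\overline W$ is $-\overline W$, fails the invexity inequality for the constraint $1-W_{d+1,d+1}\le0$. This is why we need a global argument.

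\begin{corollary}[Phase retrieval]\label{cor:pr}
Let $\beta^*$ be a nonrandom $s$-sparse unit vector. Suppose $s,L\to\infty$ and $n/(2sL)\to\alpha\in(0,\infty)$. Consider
\[
\min\|\beta\|_1\quad\text{subject to}\quad|x_i^\T\beta|=|x_i^\T\beta^*|,\quad i=1,\dots,n.
\]
If $\alpha>\pi^2/(\pi^2-4)$, then whp the solutions are exactly $\pm\beta^*$. If $\alpha<\pi^2/(\pi^2-4)$ and $\beta^*$ is flat, then whp every solution $\hb$ satisfies $|\hb^\T\beta^*|=o(1)$.
\end{corollary}

\section{Theoretical Analysis}

We first replace the random program by a deterministic one. We then solve the deterministic program and return to the labels.

\subsection{A Deterministic Equivalent Problem}

A \emph{rule} is a family of measurable functions $f_{ja}:\real^d\to[0,1]$ with $\sum_af_{ja}=1$ for each $j$. It sends a class-$j$ sample with features $x$ to component $a$ with probability $f_{ja}(x)$. Define
\begin{gather*}
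N_a=\frac{\|\beta_{a,S}\|_1}{\sqrt s},\qquad
\cL_a(B,f)=\sum_j\alpha_j\,\E\big[f_{ja}(x)\,(x^\T(\beta_j^*-\beta_a))^2\big],\\
\cJ(B,f)=\sum_a\Big(N_a+\sqrt{\cL_a(B,f)}\Big)^2,\qquad \cJ^*=\inf_{B,f}\cJ(B,f).
\end{gather*}
Here $N_a$ counts only the coordinates in $S$. The true parameters and labels give $\cJ^*\le\sum_jb_j^2\le k$.

\begin{theorem}[Deterministic equivalent]\label{thm:equiv}
Whp $\min F/(\lambda s)=\cJ^*+o(1)$, and every minimizer satisfies $\inf_f\cJ(\hat B,f)\le\cJ^*+o(1)$.
\end{theorem}

\paragraph{Proof Sketch.}
For the upper bound, we interpolate the residuals of a nearly optimal pair $(B,f)$. For the lower bound, we move the irrelevant columns used by $\hat B$ until the design obeys a uniform law of large numbers. The required displacement is controlled by the $\ell_1$ norm that $\hat B$ spends on those columns. The full proof is in Section~\ref{sec:equiv}.

\subsection{Properties of the Design}

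We begin with three estimates of a standard kind. The second is the quotient property of Gaussian matrices~\cite{Woj}, with its sharp constant.

\begin{lemma}\label{lem:design}
Fix $\ve\in(0,1)$, a nonrandom row set $I_0$ with $|I_0|\asymp n$, and a nonrandom feature set $P$ with $|P|\le s$. There are constants $K\ge1$ and $\eta>0$, depending on $\ve$, such that whp:
\begin{enumerate}
\item[(a)] For all $u\in\real^d$, $\|Xu\|_2\le(1+\ve)\sqrt{2L}\|u\|_1+KR\|u\|_2$.
\item[(b)] Every $r\in\real^n$ equals $Xu$ for some $u$ with $\|u\|_1\le(1+\ve)\|r\|_2/\sqrt{2L}$.
\item[(c)] For all $h\in\real^d$ and all $I\subseteq I_0$ with $|I|\ge(1-\eta)|I_0|$,
\[
\|X^Ih\|_2\ge(1-\ve)\sqrt{|I_0|}\,\|h\|_2-\sqrt{2L}\,\|h_{P^c}\|_1 .
\]
\end{enumerate}
\end{lemma}

\subsection{A Transport Inequality for Several Predictors}

Call a matrix $Z\in\real^{n\times p}$ \emph{$\ve$-regular} if, for every class $j$ and all $u_1,\dots,u_k\in\real^p$,
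\[
\frac1{n_j}\sum_{i\in I_j}\min_a(Zu_a)_i^2\ge(1-\ve)\,\E\min_a(x^\T u_a)^2 .
\]
A fixed set of $O(s)$ columns of $X$ is regular whp. A set chosen after seeing the data need not be, but it is always close to a regular matrix in the following sense.

\begin{lemma}\label{lem:blocks}
Fix $\ve\in(0,1)$ and an integer $M$, and let $q=\lceil\ve^2s\rceil$. Whp, for every sequence $T_1,\dots,T_M$ of disjoint $q$-subsets of $S^c$, there are $Y_1,\dots,Y_M\in\real^{n\times q}$ such that $[X_S,Y_1,\dots,Y_M]$ is $\ve$-regular and the distances $D_r=\|X_{T_r}-Y_r\|_F$ satisfy
\begin{equation}\label{eq:prefix}
D_1^2+\dots+D_r^2\le(1+\ve)\,2rqL\qquad\text{for all }r\le M .
\end{equation}
\end{lemma}

The lemma bounds prefix sums only, and a single block may move much farther than the average. However, we may order the features as we like. A suitable order gives the central estimate.

\begin{lemma}[Transport inequality]\label{lem:transport}
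Fix $A\ge1$ and $\ve\in(0,1)$. Whp the following holds for all $w\in[\ve,1]^k$ and all $v_1,\dots,v_k$ supported in $S^c$ with $\|v_a\|_2\le1$ and $\|v_a\|_1\le A\sqrt s$. There are a set $T\supseteq S$ and a matrix $X'\in\real^{n\times d}$ such that $X'_S=X_S$, the matrix $X'_T$ is $\ve$-regular, and the restrictions $v_a'$ of $v_a$ to $T$ satisfy
\[
\|v_a-v_a'\|_2\le\ve,\qquad
\sum_aw_a\|Xv_a-X'v_a'\|_2^2\le R^2\Big(\sum_aw_a\frac{\|v_a\|_1^2}s+C\ve\Big).
\]
The constant $C$ depends only on $k$ and $A$.
\end{lemma}

A fitted component may have large Euclidean norm. The next lemma lets us discard such components.

\begin{lemma}\label{lem:trunc}
Fix $A\ge1$, let $\ve$ be sufficiently small, and put $H_a=1+\|\beta_a\|_2$. Suppose $\sqrt{\cL_a(B,f)}\le A+\ve H_a$ for all $a$. Then there is a rule $f'$ that uses only components with $H_a\le\ve^{-1/2}$ and satisfies $\cL_a(B,f')\le\cL_a(B,f)+C\ve^{1/6}$ for all $a$.
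\end{lemma}

\subsection{Validating the Deterministic Equivalent}\label{sec:equiv}

\begin{proof}[Proof of Theorem~\ref{thm:equiv}]
\emph{Upper bound.} Take a nonrandom pair $(B,f)$ with $\cJ(B,f)\le\cJ^*+\ve$. Apply Lemma~\ref{lem:trunc} and set the discarded components to zero. This raises $\cJ$ by at most $C\ve^{1/12}$ and ensures $\|\beta_a\|_2\le\ve^{-1/2}$.

Rotating the coordinates in $S^c$, in both $B$ and $f$, leaves $\cJ$ unchanged. We may therefore assume that $B$ uses at most $k$ features outside $S$. Since $s\to\infty$, we then have $\|\beta_a\|_1/\sqrt s=N_a+o(1)$.

Assign the samples independently according to $f$. Let $r_a\in\real^n$ equal $y-X\beta_a$ on the samples assigned to $a$, and zero elsewhere. Chebyshev's inequality and $\sigma\to0$ give $\|r_a\|_2^2/R^2=\cL_a(B,f)+o(1)$ whp. By Lemma~\ref{lem:design}(b), $r_a=Xu_a$ with $\|u_a\|_1/\sqrt s\le(1+\ve)\|r_a\|_2/R$. The vectors $\beta_a+u_a$ have zero $\RSS$. As $\ve$ is arbitrary,
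\begin{equation}\label{eq:upper}
\min F\le\lambda s\,(\cJ^*+o(1)).
\end{equation}

\emph{Lower bound.} By~\eqref{eq:upper}, every minimizer has $\|\hb_a\|_1\le A\sqrt s$ with $A=\sqrt{k+1}$. It also has $\RSS(\hat B)\le(k+1)\lambda s=o(R^2)$. Put
\[
H_a=1+\|\hb_a\|_2,\qquad u_{ja}=(\beta_j^*-\hb_a)/H_a .
\]
Then $\|u_{ja}\|_2\le1$. The restriction of $u_{ja}$ to $S^c$ is $v_a=-\hb_{a,S^c}/H_a$, which does not depend on $j$. For $w\in[\ve,1]^k$,
\begin{equation}\label{eq:fit}
\Big(\sum_j\sum_{i\in I_j}\min_aw_a(Xu_{ja})_i^2\Big)^{1/2}\le\sqrt{\RSS(\hat B)}+\|e\|_2=o(R).
\end{equation}
Take $T$ and $X'$ from Lemma~\ref{lem:transport}, and let $u'_{ja}$ be the restriction of $u_{ja}$ to $T$. Then $Xu_{ja}-X'u'_{ja}=Xv_a-X'v_a'$. Replacing $Xu_{ja}$ by $X'u'_{ja}$ therefore changes the left side of~\eqref{eq:fit} by at most $(\sum_aw_a\|Xv_a-X'v'_a\|_2^2)^{1/2}$.

Now apply the regularity of $X'_T$ to the vectors $\sqrt{w_a}\,u'_{ja}$, and use $\|u_{ja}-u'_{ja}\|_2\le\ve$. This gives
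\begin{equation}\label{eq:weighted}
\sum_j\alpha_j\,\E\min_aw_a(x^\T u_{ja})^2\le\sum_aw_a\frac{\|v_a\|_1^2}s+C\ve .
\end{equation}
Replacing $w_a$ by $\max(w_a,\ve)$ extends~\eqref{eq:weighted} to all $w\in[0,1]^k$, with a larger $C$.

The left side of~\eqref{eq:weighted} equals $\min_f\sum_aw_a\cL_a(\hat B,f)/H_a^2$. As $f$ varies, the vectors $(\cL_a(\hat B,f)/H_a^2)_a$ form a bounded convex set. By the minimax theorem over probability vectors $w$, a single rule $f$ satisfies $\cL_a(\hat B,f)/H_a^2\le\|v_a\|_1^2/s+C\ve$ for all $a$. Hence
\[
\sqrt{\cL_a(\hat B,f)}\le\|\hb_{a,S^c}\|_1/\sqrt s+C\sqrt\ve\,H_a .
\]
Lemma~\ref{lem:trunc}, with $C\sqrt\ve$ in place of $\ve$, gives a rule $f'$ with $\sqrt{\cL_a(\hat B,f')}\le\|\hb_{a,S^c}\|_1/\sqrt s+C\ve^{1/24}$ for all $a$. Therefore
\[
\cJ^*\le\cJ(\hat B,f')\le\sum_a\frac{\|\hb_a\|_1^2}s+C\ve^{1/24}\le\frac{\min F}{\lambda s}+C\ve^{1/24}.
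\]
Together with~\eqref{eq:upper}, this proves both claims.
\end{proof}

\subsection{Solving the Deterministic Problem}

\begin{lemma}\label{lem:solve}
Let $\alpha=\min_j\alpha_j$ and $\mathcal D(B)=\sum_j\min_a\|\beta_a-\beta_j^*\|_2^2$. For all $B$ and $f$:
\begin{enumerate}
\item[(a)] If the signals are sign-disjoint and $\varrho=\max_j\sqrt{c_k\alpha_j}\le1$, then
\[
\cJ(B,f)\ge c_k\sum_j\alpha_jb_j^2+(1-\varrho)^2\sum_aN_a^2 .
\]
\item[(b)] If the signals are sign-disjoint and $\alpha>1/c_k$, then
\[
\cJ(B,f)\ge\sum_jb_j^2+\frac{\pi}{6k^2}\Big(\alpha-\frac1{c_k}\Big)\mathcal D(B).
\]
\item[(c)] If $\alpha\ge C_k/\Delta^2$ and $\cJ(B,f)\le k+1$, then $\cJ(B,f)\ge\sum_jb_j^2+\mathcal D(B)$.
\end{enumerate}
\end{lemma}

\subsection{Going Back to the Parameters and Labels}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $\rho=\sqrt{\RSS(\hat B)}+\|e\|_2$. By~\eqref{eq:upper}, $\rho=o(R)$.

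\emph{Part 1, parameters.} Since $\cJ^*\le\sum_jb_j^2$, Theorem~\ref{thm:equiv} and Lemma~\ref{lem:solve}(b) or (c) give $\mathcal D(\hat B)=o(1)$. By separation, we may permute the components so that $h_j=\hb_j-\beta_j^*$ satisfies $\|h_j\|_2=o(1)$ for every $j$.

\emph{Part 1, most labels.} We have $\|h_{j,P_j}\|_1\le\sqrt s\|h_j\|_2=o(\sqrt s)$. Also, \eqref{eq:upper} gives $\sum_j\|\hb_j\|_1^2\le\sum_j\|\beta_j^*\|_1^2+o(s)$. Together these imply $\|h_j\|_1=o(\sqrt s)$, so $\|Xh_j\|_2=o(\sqrt n)$ by Lemma~\ref{lem:design}(a).

If $i\in I_j$ and $\hat z_i=a\ne j$, comparing the two residuals gives
\begin{equation}\label{eq:wrong}
|x_i^\T(\beta_j^*-\beta_a^*)|\le2|e_i|+|x_i^\T h_j|+|x_i^\T h_a| .
\end{equation}
For fixed $\delta>0$, the right side exceeds $\delta$ for only $o(n)$ samples. Whp the left side is at most $\delta$, for some $a\ne j$, on at most $C\delta n$ samples. So $o(n)$ labels are wrong.

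\emph{Part 1, all labels.} Apply Lemma~\ref{lem:design}(c) to the set $I$ of correctly labeled samples in $I_j$. On this set $\|X^Ih_j\|_2\le\rho$. Since $\alpha_j>1$, there is a fixed $\kappa<1$ with
\begin{equation}\label{eq:cone}
\sqrt s\,\|h_j\|_2\le\kappa\Big(\|h_{j,P_j^c}\|_1+\frac{\rho}{\sqrt{2L}}\Big).
\end{equation}
Consequently $\|\hb_j\|_1-\|\beta_j^*\|_1\ge(1-\kappa)\|h_{j,P_j^c}\|_1-\rho/\sqrt{2L}$.

By Lemma~\ref{lem:design}(b), $e=Xu$ with $\|u\|_1\le2\|e\|_2/\sqrt{2L}\le\sqrt s$. The vectors $\beta_j^*+u$ have zero $\RSS$. Compare their objective with that of $\hat B$, using convexity of the square and $1\le1+\|\beta_j^*\|_1\le2\sqrt s$. We get
\[
\RSS(\hat B)+2(1-\kappa)\lambda\sum_j\|h_{j,P_j^c}\|_1\le C\lambda\rho\sqrt{s/L}.
\]
The first term yields $\rho\le C(\|e\|_2+\lambda\sqrt s)\le C(\sigma+\lambda)\sqrt n$. The second term, with~\eqref{eq:cone} and Lemma~\ref{lem:design}(a), yields $\|Xh_j\|_2\le C\rho\sqrt s$.

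If $\sigma+\lambda=o(n^{-2})$, the right side of~\eqref{eq:wrong} is thus $o(1/n)$ uniformly in $i$. The left side is the absolute value of a Gaussian with standard deviation at least $\Delta$. By a union bound, whp no sample satisfies~\eqref{eq:wrong}.

\emph{Part 2.} Here $b_j=1$ and $\|\beta_j^*\|_2=1$. Vectors $\beta_a$ supported outside $S$ can give $(x^\T\beta_a)_a$ any centered Gaussian law, independently of every $x^\T\beta_j^*$. Using the rule that selects the nearest prediction, we get $\cJ^*\le c_k\sum_j\alpha_j$. Theorem~\ref{thm:equiv} and Lemma~\ref{lem:solve}(a) then force $\|\hb_{a,S}\|_1=o(\sqrt s)$. By flatness, $|\hb_a^\T\beta_j^*|\le\|\hb_{a,S}\|_1/\sqrt s=o(1)$.

Since $c_k\le c_2<1$, we can fix $\ve$ with $(1-\ve)^2>c_k$. Take $\eta$ from Lemma~\ref{lem:design}. Suppose that, after a permutation, at most $\eta\min_jn_j$ labels are wrong. We have $\|\hb_j-\beta_j^*\|_2\ge1-o(1)$. Lemma~\ref{lem:design}(c) and $\rho=o(R)$ then give $\|\hb_j\|_1^2/s\ge(1-\ve)^2\alpha_j-o(1)$. Summing over $j$ contradicts~\eqref{eq:upper}.
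\end{proof}

\section{Concluding Remarks}

For flat, sign-disjoint signals, missing labels cost the penalized estimator a factor $1/c_k$ in sample size. The factor comes from labeling the samples by irrelevant features. For signed support recovery, it is hidden by the Lasso's own requirement once $s\ge d^{1-c_k}$. For $k\ge3$, the constant $c_k$ is an infimum over $k\times k$ covariance matrices, and we have not evaluated it in closed form. We also have not optimized the condition $\sigma+\lambda=o(n^{-2})$ for exact labels, or treated non-Gaussian designs.

\begin{thebibliography}{99}\small
\bibitem{AV} G. Arpino and R. Venkataramanan. Statistical-computational tradeoffs in mixed sparse linear regression. arXiv:2303.02118, 2023.
\bibitem{BH} A. Barik and J. Honorio. Sparse mixed linear regression with guarantees: Taming an intractable problem with invex relaxation. \emph{ICML}, 2022. arXiv:2206.01167.
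\bibitem{BSH} A. Barik, S. Sra and J. Honorio. Invex programs: First order algorithms and their convergence. arXiv:2307.04456, 2023.
\bibitem{BKN} P. Bickel, G. Kur and B. Nadler. Projection pursuit in high dimensions. \emph{PNAS}, 2018.
\bibitem{Der} B. Derrida. A generalization of the random energy model which includes correlations between energies. \emph{J. Physique Lettres}, 1985.
\bibitem{DT} D. Donoho and J. Tanner. Counting faces of randomly projected polytopes when the projection radically lowers dimension. \emph{J. Amer. Math. Soc.}, 2009.
\bibitem{FLWY} J. Fan, H. Liu, Z. Wang and Z. Yang. Curse of heterogeneity: Computational barriers in sparse mixture models and phase retrieval. arXiv:1808.06996, 2018.
\bibitem{Gor} Y. Gordon. On Milman's inequality and random subspaces which escape through a mesh in $\real^n$. \emph{Geometric Aspects of Functional Analysis}, 1988.
\bibitem{GL} S. Graf and H. Luschgy. \emph{Foundations of Quantization for Probability Distributions}. Springer, 2000.
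\bibitem{Mar} K. Marton. A simple proof of the blowing-up lemma. \emph{IEEE Trans. Inform. Theory}, 1986.
\bibitem{MP} A. Mazumdar and S. Pal. Support recovery in mixture models with sparse parameters. arXiv:2202.11940, 2022.
\bibitem{MZ} A. Montanari and K. Zhou. Overparametrized linear dimensionality reductions: From projection pursuit to two-layer neural networks. arXiv preprint, 2022.
\bibitem{RXZ} G. Reeves, J. Xu and I. Zadik. The all-or-nothing phenomenon in sparse linear regression. \emph{COLT}, 2019.
\bibitem{SBG} N. St\"adler, P. B\"uhlmann and S. van de Geer. $\ell_1$-penalization for mixture regression models. \emph{TEST}, 2010.
\bibitem{Tal} M. Talagrand. Transportation cost for Gaussian and other product measures. \emph{Geom. Funct. Anal.}, 1996.
\bibitem{Ver} R. Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
\bibitem{VX} V. Voroninski and Z. Xu. A strong restricted isometry property, with an application to phaseless compressed sensing. \emph{Appl. Comput. Harmon. Anal.}, 2016.
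\bibitem{Wai} M. Wainwright. Sharp thresholds for high-dimensional and noisy sparsity recovery using $\ell_1$-constrained quadratic programming (Lasso). \emph{IEEE Trans. Inform. Theory}, 2009.
\bibitem{Woj} P. Wojtaszczyk. Stability and instance optimality for Gaussian measurements in compressed sensing. \emph{Found. Comput. Math.}, 2010.
\bibitem{YC} X. Yi and C. Caramanis. Regularized EM algorithms: A unified framework and statistical guarantees. arXiv:1511.08551, 2015.
\bibitem{YCS} X. Yi, C. Caramanis and S. Sanghavi. Alternating minimization for mixed linear regression. \emph{ICML}, 2014.
\bibitem{ZDKS} L. Zhou, Z. Dai, F. Koehler and N. Srebro. Uniform convergence with square-root Lipschitz loss. \emph{NeurIPS}, 2023.
\end{thebibliography}

\appendix

\section{Proof of Lemma~\ref{lem:gauss}}

For~\eqref{eq:key}, we may assume $\nu^\T u_a\ne0$ for all $a$. Then $x^\T u_a/(\nu^\T u_a)=g-\xi_a$, where $g=x^\T\nu$ and $\xi$ is centered Gaussian and independent of $g$. The definition of $c_k$ gives the claim.

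For~\eqref{eq:mass}, take $\|u\|_2=1$. Then $\E[f\mathbf 1\{|x^\T u|>t\}]\ge\E f-t\sqrt{2/\pi}$. Multiply by $2t$ and integrate over $0\le t\le\sqrt{\pi/2}\,\E f$.

For~\eqref{eq:small}, apply~\eqref{eq:mass} to the $k$ events on which each index is the first to attain the minimum. The cubes of their probabilities sum to at least $k^{-2}$. Since $\Var(g-\xi_a)\ge1$, this also gives $c_k\ge\pi/(6k^2)$.

For the upper bound, take $\xi_a=t_ag'$ with $g'$ an independent standard Gaussian. The substitution $t=g/g'$ gives
\[
\E\min_a(g-t_ag')^2=\int_\real\min_a(t-t_a)^2\,\frac{2\,dt}{\pi(1+t^2)^2}.
\]
A probability law on $\real$ with a finite moment of some order greater than two has optimal $k$-point quadratic quantization error $O(k^{-2})$~\cite[Theorem 6.2]{GL}. The law above has a finite moment of order $5/2$.

Now let $k=2$. Put $G=g-(\xi_1+\xi_2)/2$ and $D=(\xi_1-\xi_2)/2$, so that $\min_a(g-\xi_a)^2=(|G|-|D|)^2$. If $D=0$, its expectation is at least one. Otherwise let $r$ be the correlation of $G$ and $D$. Then
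\[
\E|GD|=\sqrt{\Var G\,\Var D}\;\psi(r),\qquad\psi(r)=\tfrac2\pi\big(\sqrt{1-r^2}+r\arcsin r\big).
\]
Minimizing over the scale of $D$ gives $\E(|G|-|D|)^2\ge(1-\psi(r)^2)\Var G$.

Since $\psi'(r)=\frac2\pi\arcsin r$, the function $\psi$ is a power series in $r^2$ with nonnegative coefficients. So $\psi^2$ is convex in $r^2$ and lies below its chord: $\psi(r)^2\le\frac4{\pi^2}(1-r^2)+r^2$. Also $(1-r^2)\Var G=\Var(G\mid D)\ge\Var(G\mid\xi)=1$. Hence $c_2\ge1-4/\pi^2$. The choice $\xi_1=-\xi_2=\frac2\pi g'$ gives equality. \qed

\section{Proof of Lemma~\ref{lem:design}}

(a) Let $q=\lceil K_0s\rceil$. For a fixed set $T$ of $q$ columns, the Gaussian operator norm bound~\cite{Ver} gives $\prob(\|X_T\|_{\rm op}>\sqrt n+\sqrt q+t)\le e^{-t^2/2}$. There are at most $e^{(1+o(1))qL}$ such sets, and $n=O(sL)$. For a large fixed $K_0$, a union bound gives whp
\begin{equation}\label{eq:op}
\max_{|T|\le q}\|X_T\|_{\rm op}\le(1+\ve)\sqrt{2qL}.
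\end{equation}
Split $u$ into blocks of $q$ coordinates in decreasing order of magnitude. The Euclidean norms of the blocks sum to at most $\|u\|_2+\|u\|_1/\sqrt q$. This proves (a).

(b) Fix a small $\delta>0$. For a unit vector $\nu_0\in\real^n$, the number of columns with $|X_l^\T\nu_0|\ge(1-\delta)\sqrt{2L}$ is binomial. Since $d=se^L$, its mean is eventually at least $se^{\delta L}$. By the Chernoff bound, the number exceeds $q$ except with probability $\exp(-se^{\delta L}/8)$. Whp this holds at every point of a $\delta/3$-net of the sphere, because such a net can be taken to have $e^{O(sL)}$ points.

Let $\nu$ be any unit vector and $\nu_0$ a nearest net point. By~\eqref{eq:op}, fewer than $q$ columns satisfy $|X_l^\T(\nu-\nu_0)|\ge\delta\sqrt{2L}$. Hence $\|X^\T\nu\|_\infty\ge(1-2\delta)\sqrt{2L}$. The left side is the support function of the image of the unit $\ell_1$ ball under $X$. That image therefore contains the Euclidean ball of radius $(1-2\delta)\sqrt{2L}$, which proves (b).

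(c) We use Gordon's escape theorem~\cite{Gor}. For a standard Gaussian $m\times d$ matrix $G$ and a closed subset $\mathcal T$ of the unit sphere, it states that with probability at least $1-e^{-t^2/2}$,
\[
\min_{h\in\mathcal T}\|Gh\|_2\ge\sqrt{m-1}-\E\max_{h\in\mathcal T}x^\T h-t .
\]
Take $\mathcal T=\{h:\|h\|_2=1,\ \sqrt{2L}\|h_{P^c}\|_1\le\tau\}$. Clip the coordinates of $x$ outside $P$ at $\pm\sqrt{2L}$, and use $\E(|g|-\sqrt{2L})_+^2\le2e^{-L}$. This shows that the expected maximum is at most $\tau+3\sqrt s$, where $\sqrt s=o(\sqrt{|I_0|})$.

Set $t=\ve\sqrt{|I_0|}/4$. Take a union bound over the multiples $\tau$ of $t$ up to $2\sqrt{|I_0|}$, and over the sets $I$. For small $\eta$, there are at most $e^{t^2/4}$ such sets, and $\sqrt{|I|-1}\ge\sqrt{|I_0|}-t$. For a unit vector $h$, round $\sqrt{2L}\|h_{P^c}\|_1$ up to the next multiple of $t$ to obtain (c). If that quantity exceeds $\sqrt{|I_0|}$, then (c) is trivial. \qed

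\section{Proof of Lemma~\ref{lem:blocks}}

\emph{A standard Gaussian $n\times p$ matrix with $p=O(s)$ is $\ve$-regular whp.} The defining inequality is trivial if some $u_a=0$, so normalize $\min_a\|u_a\|_2=1$. The sets $\{x:\min_a|x^\T u_a|>t\}$ are fixed Boolean combinations of $2k$ half-spaces. They form a class of VC dimension $O(p)=o(n)$. By the VC law of large numbers~\cite{Ver}, their empirical frequencies in each class $I_j$ converge uniformly to their probabilities.

Integrate against $2t\,dt$ over $[0,t_0]$. The empirical mean of $\min_a(x^\T u_a)^2$ is then at least its expectation minus $\E(g^2-t_0^2)_++o(1)$. The expectation is at least $\pi/(6k^2)$ by~\eqref{eq:small}. A large fixed $t_0$ proves regularity.

\emph{Good prefixes.} Condition on $X_S$. Call $(Y_1,\dots,Y_r)$ \emph{good} if completing $[X_S,Y_1,\dots,Y_r]$ by $M-r$ independent standard Gaussian blocks gives a nonregular matrix with probability at most $2^{r-M-1}$. We use four properties.
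\begin{itemize}
\item The empty prefix is good whp over $X_S$, by the first step and Markov's inequality.
\item A good prefix of length $M$ gives a regular matrix.
\item The good extensions of a shorter good prefix have Gaussian measure at least $1/2$, by Markov's inequality.
\item The good prefixes of each length form a closed set, by Fatou's lemma and the closedness of the set of regular matrices.
\end{itemize}

\emph{Coupling.} Given $T_1,\dots,T_M$, let $Y_r$ be a good extension of $(Y_1,\dots,Y_{r-1})$ nearest to $X_{T_r}$, chosen measurably. Then $Y_r$ depends only on $X_S,X_{T_1},\dots,X_{T_r}$. The block $X_{T_r}$ is independent of the earlier ones.

By Gaussian isoperimetry, the distance from a standard Gaussian vector to a set of measure at least $1/2$ exceeds $t$ with probability at most $e^{-t^2/2}$. So for $\chi\in(0,1)$, the conditional expectation of $e^{\chi D_r^2/2}$ given the earlier blocks is at most $(1-\chi)^{-1}$. For a fixed prefix $T_1,\dots,T_r$, inequality~\eqref{eq:prefix} thus fails with probability at most
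\[
(1-\chi)^{-r}e^{-\chi(1+\ve)rqL}.
\]
There are at most $(ed/q)^{rq}=e^{(1+o(1))rqL}$ prefixes of length $r$. Choose $\chi$ with $\chi(1+\ve)>1$ and sum over $r\le M$. \qed

\section{Proof of Lemma~\ref{lem:transport}}

Work on the events of Lemma~\ref{lem:design}(a) and Lemma~\ref{lem:blocks}, with a constant $M\ge2$ chosen below. For $l\in S^c$, define
\[
\tau_a=\|v_a\|_1/\sqrt s+\ve,\qquad\omega_l=\sum_aw_a\tau_a|v_{al}| .
\]
Then $\sum_l\omega_l\le\sqrt s\sum_aw_a\tau_a^2\le C\sqrt s$. Sort $S^c$ by decreasing $\omega_l$. Let $T_1,\dots,T_M$ be the first $M$ blocks of size $q=\lceil\ve^2s\rceil$, and let $T_\infty$ be the remainder. Put $T=S\cup T_1\cup\dots\cup T_M$. Obtain $X'$ from $X$ by replacing each $X_{T_r}$ with $Y_r$. We treat the first block, the remainder and the middle blocks in turn.

\emph{The first block.} Its contribution to $Xv_a-X'v'_a$ has norm at most $D_1\|v_a\|_2\le C\ve R$.

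\emph{The remainder.} For $l\in T_\infty$, we have $|v_{al}|\le\ve^{-2}\omega_l\le C\sqrt s/(\ve^2Mq)$. With $\|v_a\|_1\le A\sqrt s$, this gives $\|v_{a,T_\infty}\|_2^2\le C/(\ve^4M)$. Choose $M$ so large that $K\|v_{a,T_\infty}\|_2\le\ve$. Then $\|v_a-v_a'\|_2\le\ve$, and Lemma~\ref{lem:design}(a) gives
\[
\|X(v_a-v'_a)\|_2\le(1+\ve)\sqrt{2L}\,\|v_{a,T_\infty}\|_1+\ve R .
\]

\emph{The middle blocks.} For $l\in T_2\cup\dots\cup T_M$, put $\delta_l=\|X_l-X'_l\|_2$. Let $\bar\omega_r=\max_{l\in T_r}\omega_l$ for $r\ge2$, and let $\bar\omega_1=\bar\omega_2$. This sequence is nonincreasing. Summation by parts and~\eqref{eq:prefix} give
\[
\sum_{r=2}^M\sum_{l\in T_r}\omega_l\delta_l^2\le\sum_{r=1}^M\bar\omega_rD_r^2\le(1+\ve)2L\sum_{r=1}^Mq\bar\omega_r .
\]
For $r\ge2$, we have $q\bar\omega_r\le\sum_{l\in T_{r-1}}\omega_l$. Since $\|v_a\|_2\le1$, we also have $q\bar\omega_1\le\sum_{l\in T_1}\omega_l\le C\sqrt q\le C\ve\sqrt s$.

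\emph{Combining the three parts.} Set $\delta_l=(1+\ve)\sqrt{2L}$ for $l\in T_\infty$, and $\delta_l=0$ for $l\in T_1$. Put $E_a=\sum_l|v_{al}|\delta_l$. We have shown that
\[
\|Xv_a-X'v'_a\|_2\le E_a+C\ve R,\qquad
\sum_l\omega_l\delta_l^2\le(1+\ve)^2\,2L\Big(\sum_l\omega_l+C\ve\sqrt s\Big).
\]
By Cauchy--Schwarz, $E_a^2\le\sqrt s\,\tau_a\sum_l|v_{al}|\delta_l^2$. Therefore
\[
\sum_aw_aE_a^2\le\sqrt s\sum_l\omega_l\delta_l^2\le(1+\ve)^2R^2\Big(\sum_aw_a\tau_a^2+C\ve\Big).
\]
The triangle inequality in the $w$-weighted Euclidean norm and $\tau_a\le A+1$ finish the proof. \qed

\section{Proof of Lemma~\ref{lem:trunc}}

If $H_a\ge4$, then $\|\beta_j^*-\beta_a\|_2\ge H_a-2\ge H_a/2$. Inequality~\eqref{eq:mass} then gives $(\E f_{ja})^3\le C(H_a^{-1}+\ve)^2$ for every $j$. Some component $a_0$ has $\E f_{1a_0}\ge1/k$. For small $\ve$, it follows that $H_{a_0}\le C\le\ve^{-1/2}$.

Transfer to $a_0$ all the weight of the components with $H_a>\ve^{-1/2}$. In each class, the transferred mass is at most $C\ve^{1/3}$. By Cauchy--Schwarz, $\cL_{a_0}$ rises by at most $C\ve^{1/6}$. No other $\cL_a$ increases. \qed

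\section{Proof of Lemma~\ref{lem:solve}}

(a) Put $\zeta_j=\sign(\beta_j^*)$, $t_{ja}=(\zeta_j^\T\beta_a)_+/\sqrt s$, and $\varrho_j=\sqrt{c_k\alpha_j}$. By sign-disjointness, for each $l$ at most one $j$ has $\zeta_{jl}\beta_{al}>0$. Hence $\sum_jt_{ja}\le N_a$. Since $\|\zeta_j\|_2\le\sqrt s$, the unit vector $\nu_j$ along $\zeta_j$ satisfies
\[
|\nu_j^\T(\beta_j^*-\beta_a)|\ge(b_j-t_{ja})_+ .
\]
If $\beta_j^*=0$, any unit vector will do.

We use the identity $(N+\sqrt\ell)^2=\inf_{0<\phi<1}\{N^2/(1-\phi)+\ell/\phi\}$. Fix $\phi\in(0,1)^k$. By~\eqref{eq:key},
\[
\sum_a\frac{\cL_a}{\phi_a}\ge\sum_j\alpha_j\,\E\min_a\frac{(x^\T(\beta_j^*-\beta_a))^2}{\phi_a}\ge\sum_j\min_a\frac{\varrho_j^2(b_j-t_{ja})_+^2}{\phi_a}.
\]
Partition the classes into sets $J_a$ according to which $a$ attains the last minimum. Define
\[
p_a=\Big(\sum_{j\in J_a}\varrho_j^2b_j^2\Big)^{1/2},\qquad m_a=\Big(\sum_{j\in J_a}\varrho_j^2(b_j-t_{ja})_+^2\Big)^{1/2}.
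\]
The triangle inequality gives $m_a\ge p_a-\varrho N_a$. Consequently
\[
\sum_a\Big(\frac{N_a^2}{1-\phi_a}+\frac{\cL_a}{\phi_a}\Big)\ge\sum_a(N_a+m_a)^2\ge\sum_ap_a^2+(1-\varrho)^2\sum_aN_a^2 .
\]
Here $\sum_ap_a^2=c_k\sum_j\alpha_jb_j^2$ for every $\phi$. Taking the infimum over $\phi$ proves (a).

(b) Let $\cJ^0$ and $\cL_a^0$ be defined with every $\alpha_j$ replaced by $1/c_k$. Part (a) gives $\cJ^0\ge\sum_jb_j^2$. Expanding the squares gives $\cJ\ge\cJ^0+\sum_a(\cL_a-\cL_a^0)$. By~\eqref{eq:small}, the last sum is at least $\frac\pi{6k^2}(\alpha-1/c_k)\mathcal D(B)$.

(c) In this part, constants depend only on $k$. Since $\sum_a\cL_a\le k+1$, inequality~\eqref{eq:small} gives $\mathcal D(B)\le C/\alpha\le\Delta^2/16$. Permute the components so that $h_j=\beta_j-\beta_j^*$ satisfies $\|h_j\|_2\le\Delta/4$.

For $a\ne j$, we have $\|\beta_j^*-\beta_a\|_2\ge\Delta/2$, so $(\E f_{ja})^3\le C/(\alpha\Delta^2)$ by~\eqref{eq:mass}. For large $C_k$, Cauchy--Schwarz gives
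\[
\E[f_{jj}(x^\T h_j)^2]\ge\Big(1-\sqrt{3\,\E(1-f_{jj})}\Big)\|h_j\|_2^2\ge\tfrac12\|h_j\|_2^2 .
\]
Since $\Delta\le2$, we may also assume $\alpha\ge8$. As $N_j\ge b_j-\|h_j\|_2$, we obtain $N_j+\sqrt{\cL_j}\ge b_j+\|h_j\|_2$. Square and sum over $j$. \qed

\section{Proof of Corollary~\ref{cor:support}}

We first treat the known-label problem for class $j$,
\begin{equation}\label{eq:known}
\min_\beta\ \|y_{I_j}-X^{I_j}\beta\|_2^2+\lambda(1+\|\beta\|_1)^2,
\end{equation}
by Wainwright's witness argument~\cite{Wai}. Let $G=X^{I_j}_{P_j}$. Since $s=o(n_j)$, whp $G^\T G/n_j$ is within $o(1)$ of the identity in operator norm.

Let $\tilde\beta_j$ be the unique minimizer among vectors supported in $P_j$. Let $r$ be its residual vector, and put $\mu=\lambda(1+\|\tilde\beta_j\|_1)$. Stationarity gives $G^\T r=\mu\zeta$, where $\zeta$ is a subgradient of the $\ell_1$ norm at $\tilde\beta_{j,P_j}$. Hence $h=\tilde\beta_j-\beta_j^*$ satisfies $\|h\|_2\le C(\sigma+\mu\sqrt s/n)$. Also $\mu\le\lambda\sqrt s(2+\|h\|_2)$. It follows that $\|h\|_2=O(\sigma+\lambda)=o(n^{-2})$. So $\tilde\beta_j$ has the true signs, and $\mu=(1+o(1))\lambda\sqrt s$.

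Decomposing $r$ along the range of $G$ and its orthogonal complement gives
\[
\|r\|_2^2=\mu^2\zeta^\T(G^\T G)^{-1}\zeta+O(\sigma^2n)=(1+o(1))\mu^2s/n_j ,
\]
where we used $\sigma\log d=o(\lambda)$. The columns outside $P_j$ are independent of $r$. Therefore whp
\[
\max_{l\notin P_j}|r^\T X_l^{I_j}|=(1+o(1))\sqrt{2\log d}\,\|r\|_2=(\gamma^{-1/2}+o(1))\mu .
\]
If $\gamma>1$, strict dual feasibility holds and $\tilde\beta_j$ is the unique solution of~\eqref{eq:known}. If $\gamma<1$, dual feasibility fails and no solution is supported in $P_j$.

A minimizer with the true labels must solve~\eqref{eq:known} for every $j$. Since $\alpha_j=\gamma/(1-\theta)$, the first two assertions now follow from Theorem~\ref{thm:main}.

Finally, let $k=2$ and $1<\gamma<\gamma^*$. We have $\|e\|_2+\|X(\tilde\beta_j-\beta_j^*)\|_2=o(1/n)$. As in~\eqref{eq:wrong}, whp every sample strictly prefers its true component. Let $t^*$ encode the true labels, and let $W,U$ be the rank-one lifts of $\tilde\beta_1,\tilde\beta_2$. For all feasible matrices near $(W,U)$, the vector $t^*$ is optimal in~\eqref{eq:invex}. For $t=t^*$, the pair $(W,U)$ is optimal. So $(t^*,W,U)$ is a local minimizer. It is not global, by part 2 of Theorem~\ref{thm:main}. \qed

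\section{Proof of Corollary~\ref{cor:pr}}

Lemmas~\ref{lem:design}--\ref{lem:transport} depend on the signals only through their supports. Apply them with $S$ the support of $\beta^*$, with $k=2$, and with the rows split into two halves. Put $b=\|\beta^*\|_1/\sqrt s\le1$.

A solution has $\|\hb\|_1\le b\sqrt s$ and $\|X\hb\|_2=\|X\beta^*\|_2\le2\sqrt n$. Lemma~\ref{lem:design}(c), with $I_0$ the set of all rows, gives $\|\hb\|_2\le H$ for a constant $H\ge1$. Apply Lemma~\ref{lem:transport} with $v_1=\hb_{S^c}/H$, $v_2=0$ and $w=(1,1)$. Let $\beta'$ be the restriction of $\hb$ to $T$. Since $|X'\beta^*|=|X\beta^*|=|X\hb|$ entrywise,
\[
\sum_i\min_\pm\big(X'(\beta^*\pm\beta')\big)_i^2\le\|X\hb-X'\beta'\|_2^2\le R^2\big(\|\hb_{S^c}\|_1^2/s+C\ve\big).
\]
Put $\ell=\E\min_\pm(x^\T(\beta^*\pm\hb))^2$ and $N=\|\hb_S\|_1/\sqrt s$. Use regularity and let $\ve\to0$. Also apply~\eqref{eq:key} with $\nu$ along $\sign(\beta^*)$. These give
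\begin{equation}\label{eq:pr}
N+\sqrt{\alpha\ell}\le\|\hb\|_1/\sqrt s+o(1),\qquad\ell\ge c_2(b-N)_+^2 .
\end{equation}

Suppose $\alpha c_2>1$. Then~\eqref{eq:pr} gives $(\sqrt\alpha-c_2^{-1/2})\sqrt\ell=o(1)$. By~\eqref{eq:small}, after a change of sign, $h=\hb-\beta^*$ has $\|h\|_2=o(1)$. Minimality gives $\|h_{S^c}\|_1\le\|h_S\|_1\le\sqrt s\|h\|_2$. Hence $\|Xh\|_2=o(\sqrt n)$ by Lemma~\ref{lem:design}(a).

Each $x_i^\T h$ is either $0$ or $-2x_i^\T\beta^*$. By the counting argument following~\eqref{eq:wrong}, it is zero for all but $o(n)$ rows. Lemma~\ref{lem:design}(c) on those rows gives $0\ge((1-\ve)\sqrt n-R)\|h\|_2$. Since $\alpha>1$, we conclude that $h=0$.

Suppose instead that $\varrho=\sqrt{\alpha c_2}<1$ and $\beta^*$ is flat, so $b=1$. Fix $l\notin S$ and set
\[
r_i=\sign(x_{il})\,|x_i^\T\beta^*|-\tfrac2\pi x_{il}.
\]
Then whp $\|r\|_2^2=(c_2+o(1))n$. Write $r=Xu$ by Lemma~\ref{lem:design}(b), and add $2/\pi$ to coordinate $l$ of $u$. The resulting vector is feasible and has $\ell_1$ norm at most $(\varrho+o(1))\sqrt s$. By~\eqref{eq:pr}, $N+\varrho(1-N)_+\le\varrho+o(1)$. Thus $N=o(1)$, and $|\hb^\T\beta^*|\le N$ finishes the proof. \qed

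\end{document}
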